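# Variance Starvation in Random Feature Gaussian Processes: An Exact Law and Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random Fourier features make heteroscedastic Gaussian processes scalable, but their predictions away from the data deteriorate as observations accumulate. This effect is known as variance starvation. We determine when it occurs for Matérn-$\nu$ processes in time, with $n$ observations and $m$ frequencies. The posterior variance is asymptotically exact if and only if $m\gg(\log n)^{2\nu+1}$. At the critical scale it converges to the exact posterior variance given noiseless observations on an interval *larger* than the one observed. We compute that interval in terms of Legendre functions. The posterior mean is far more fragile. For $\nu\ge 3/2$, its threshold is $m=n^{(2\nu+1)/(2\nu+2)}$, and between the two thresholds its squared error in gaps of the data diverges as $n^{1+o(1)}m^{-(2\nu+2)/(2\nu+1)}$. In this whole range, credible intervals have the correct width and vanishing coverage.

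**Keywords:** Gaussian process regression, random features, variance starvation, potential theory.

## 1 Introduction

In learning from demonstration, a heteroscedastic Gaussian process (HGP) turns recorded motions into a reference trajectory, the posterior mean, and an uncertainty profile, the posterior variance. Exact inference is cubic in the number $n$ of observations. Random features (RFs) [1] replace the kernel by an average over $m$ sampled frequencies and lower the cost to $\mathcal O(nm^2)$.

Caldarelli et al. [2] bound the errors that this substitution causes in the mean and in the variance. For noise of constant order, their theorems require $m\gtrsim n\log n$, and their bounds vanish only when $m$ exceeds $n^2$. The regime $m\ll n$, in which RFs save computation, is therefore not covered.

This is also the regime of *variance starvation* [3, 4]: where observations are missing, the error bars stop describing the predictions. The issue is set aside in [2] because demonstrations are usually dense, although one of its experiments removes whole chunks from them. This raises the question we study. What does an RF posterior do in a missing chunk, or beyond the end of a demonstration, and how many features make it correct there?

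**Contributions** We answer this question for Matérn kernels. Theorem 4.3 gives the limit of the variance for every smoothness $\nu>0$. Theorem 4.4 gives the exact exponent of the error of the mean for $\nu\ge3/2$. With $\alpha_*=(2\nu+1)/(2\nu+2)$, the behavior outside the data is as follows.

| Number of frequencies | Posterior variance | Posterior mean |
|---|---|---|
| $m\ll(\log n)^{2\nu+1}$ | tends to zero | not studied |
| $m\asymp(\log n)^{2\nu+1}$ | tends to zero up to an explicit front | not studied |
| $m\gg(\log n)^{2\nu+1}$, $m=n^{\alpha+o(1)}$, $\alpha<\alpha_*$ | exact | squared error $n^{1-\alpha/\alpha_*+o(1)}$ |
| $m=n^{\alpha+o(1)}$, $\alpha>\alpha_*$ | exact | exact |

## 2 Related Work

**Guarantees for random features** The posterior bounds of [2] and of Mutný and Krause [5] propagate the error on the kernel through a matrix inverse, and lose powers of $n$. Avron et al. [6] approximate the regularized kernel matrix spectrally, using a number of plain RFs that is linear in $n$, up to a logarithm, for constant noise. Rudi and Rosasco [7] obtain learning rates with fewer features, but under the training distribution, which gives no weight to a gap.

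**Variance starvation** Wang et al. [3] named the phenomenon. They observed, with a squared exponential kernel, that the variance becomes too small relative to the scale of the mean once observations outnumber features. Wilson et al. [4] avoid it by using RFs only for the prior. Wei et al. [8] bound the extrapolation error of a fixed RF space from above with the Turán–Nazarov inequality. We know of no earlier limit law or sharp threshold for the RF posterior outside the data.

**Extrapolation and potential theory** That band-limited functions can be extrapolated over a distance governed by the logarithm of the accuracy goes back to Landau [9]; see also [10]. Our main tool adapts the constrained equilibrium problem of Rakhmanov [11] and Dragnev and Saff [12], developed for polynomials on discrete sets, to entire functions on a random set. The domain perturbation in Lemma B.6 is in the spirit of Savaré [13].

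## 3 Background: HGPs with Random Fourier Features

**HGP regression** Degrees of freedom are modeled independently, so we consider one. Let $f$ be a centered Gaussian process with kernel $k(t,t')=\int e^{i\omega(t-t')}p(\omega)\,d\omega$, where $p$ is a probability density. We observe $y_i=f(t_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$. Write $K$ for the kernel matrix, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\mathbf k_t=(k(t_i,t))_i$. The posterior of $f(t)$ has mean and variance
$$\mu(t)=\mathbf k_t^T(K+\Sigma)^{-1}\mathbf y,\qquad v(t)=1-\mathbf k_t^T(K+\Sigma)^{-1}\mathbf k_t. \tag{1}$$
We omit the noise variance at the testing point, which is the same in the exact and approximate models. For a compact set $E$, let
$$v_E(t)=\operatorname{Var}\big(f(t)\mid f(x),\,x\in E\big).$$

**Random features** Draw $\omega_1,\dots,\omega_m$ independently from $p$. The sine and cosine features of [1] give the kernel $\tilde k(t,t')=\frac1m\sum_j\cos\omega_j(t-t')$. Using $\tilde k$ in (1) defines $\tilde\mu$ and $\tilde v$. We measure the error of the mean by
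$$\mathcal E(t)=\mathbb E_{\mathbf y}\big(\tilde\mu(t)-\mu(t)\big)^2,$$
where $\mathbf y$ follows the exact model and the frequencies are held fixed.

## 4 Quantification of Variance Starvation

We work in the oracle setup of [2], with known hyperparameters and noise. Limits are taken along any sequence of problems with $m\to\infty$ that satisfies the assumptions below with fixed constants. Limits of random quantities are in probability over the frequencies. The proofs are in Appendices B.2 and B.3.

### 4.1 Assumptions

**Assumption 4.1.** The kernel is Matérn with smoothness $\nu>0$. That is, $p(\omega)=c_p(\ell^{-2}+\omega^2)^{-s/2}$ with $s=2\nu+1$.

**Assumption 4.2.** The training points lie in a fixed set $E$, a finite union of disjoint compact intervals of positive length. The set $E$ can be partitioned into intervals $J_1,\dots,J_n$ with $|J_i|\asymp1/n$ and $\operatorname{dist}(t_i,J_i)=\mathcal O(1/n)$. The noise variances satisfy $\sigma_i^2\asymp n/N$, where $N\le n$ and $N\to\infty$.

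Thus $N$ is the order of the total precision $\sum_i\sigma_i^{-2}$. Noise of constant order corresponds to $N=n$, and in general $N\asymp1/\gamma$ in the notation of [2]. We also set
$$W=(2\pi c_pm)^{1/s}.$$
The sampled frequencies are dense well below $W$ and sparse well above it.

### 4.2 Limits of the Posterior Variance and Mean

Let $P_\lambda(\xi)=\frac1\pi\int_0^\pi(\xi+\sqrt{\xi^2-1}\cos\theta)^\lambda d\theta$ be the Legendre function. For $\xi>1$ define
$$q=\frac{P_{\nu+1/2}}{P_{\nu-1/2}},\qquad \Gamma=\frac{\pi s}{2\nu}\,P_{\nu-1/2}^{1/s}\,\big(qP_{-1/2}-P_{1/2}\big).$$
By Proposition B.1, these are increasing bijections from $(1,\infty)$ onto $(1,\infty)$ and $(0,\infty)$, respectively. For $\tau,\kappa>0$, the *starvation front* is
$$\tau^*=\tau^*(\tau,\kappa)=\tau\,q\big(\Gamma^{-1}(\kappa\,\tau^{-2\nu/s})\big)>\tau. \tag{2}$$

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, $v(t)\to v_E(t)$, and $v_E(t)>0$ for every $t\notin E$. Suppose that $(\log N)/W\to\kappa\in[0,\infty]$. The following limits hold uniformly for $t$ in compact sets.*

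*(a) If $\kappa=0$, then $\tilde v(t)\to v_E(t)$.*

*(b) If $0<\kappa<\infty$ and $E=[-\tau,\tau]$, then*
$$\tilde v(t)\to v_{[-\tau^*,\tau^*]}(t).$$
*For general $E$, each component $[c-\tau,c+\tau]$ forces $\tilde v\to0$ on $[c-\tau^*,c+\tau^*]$.*

*(c) If $\kappa=\infty$, then $\tilde v(t)\to0$.*

Hence $\tilde v(t)-v(t)\to0$ for all $t$ if and only if $m/(\log N)^{2\nu+1}\to\infty$. In case (b), the model is exactly as confident as if it had observed all of $[-\tau^*,\tau^*]$. For small $\kappa$, the front lies at distance $\tau^*-\tau\sim\kappa\tau^{1/s}/\pi$ from the data.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, let $\nu\ge3/2$, $(\log N)/W\to0$ and $\log m/\log N\to\alpha\in[0,\infty]$. Put $\alpha_*=(2\nu+1)/(2\nu+2)$.*

*(a) If $\alpha>\alpha_*$, then $\mathcal E(t)\to0$ for every $t$.*

*(b) If $\alpha<\alpha_*$, then for every $t\notin E$ with $v_E'(t)\ne0$,*
$$\mathcal E(t)=N^{1-\alpha/\alpha_*+o(1)}.$$
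*The excluded points, where $v_E'=0$, are isolated in $\mathbb R\setminus E$.*

The threshold $\alpha_*$ equals $4/5$ for $\nu=3/2$ and $6/7$ for $\nu=5/2$.

## 5 Consequences for Motion Primitives

**Coverage** The error $f(t)-\tilde\mu(t)$ is centered Gaussian with variance $v(t)+\mathcal E(t)$. At $t\notin E$, the interval $\tilde\mu(t)\pm1.96\sqrt{\tilde v(t)}$ therefore has asymptotically nominal coverage when $\alpha>\alpha_*$. In case (b) of Theorem 4.4, its width is still asymptotically exact, but its coverage is $N^{-(1-\alpha/\alpha_*)/2+o(1)}$. A stiffness profile computed from the variance would look correct while the reference trajectory diverges.

**Regularization** Adding $\gamma n$ to noise variances of constant order replaces $N=n$ by $N\asymp\min(n,1/\gamma)$. When $m$ is a power of $n$, the mean of the regularized model is thus approximated correctly in gaps if $\gamma\ge m^{-1/\alpha_*+\varepsilon}$ and $\gamma\to0$. This exponent cannot be improved.

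## 6 Limitations

The results are asymptotic, for scalar inputs and known hyperparameters. We use paired sines and cosines, whereas [2] uses one cosine with a random phase. We do not treat that variant or the squared exponential kernel. At the critical scale, we identify the full limit only when $E$ is one interval. Inside $E$, where $v_E=0$, the theorems control absolute rather than relative errors.

## 7 Conclusion

For Matérn processes, variance starvation consists of two failures at very different scales. The mean diverges once the precision of the data exceeds $m^{(2\nu+2)/(2\nu+1)}$. The variance stays correct until the precision is exponential in $m^{1/(2\nu+1)}$, and then collapses behind the front (2).

## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[2] E. Caldarelli, A. Chatalic, A. Colomé, L. Rosasco, and C. Torras. Heteroscedastic Gaussian processes and random features: Scalable motion primitives with guarantees. *CoRL*, 2023.

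[3] Z. Wang, C. Gehring, P. Kohli, and S. Jegelka. Batched large-scale Bayesian optimization in high-dimensional spaces. *AISTATS*, 2018.

[4] J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. *ICML*, 2020.

[5] M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*, 2018.

[6] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

[7] A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.

[8] J. Wei, M. Zampetakis, and J. Sous. Extrapolation across phase transitions with polynomial and kernel regression: Error bounds and power-law scaling. arXiv:2611.38278, 2026.

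[9] H. J. Landau. Extrapolating a band-limited function from its samples taken in a finite interval. *IEEE Trans. Inf. Theory*, 32, 1986.

[10] D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749, 2018.

[11] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.

[12] P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.*, 72, 1997.

[13] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.*, 152, 1998.

[14] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

[15] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5, 1993.

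[16] E. Hille, G. Szegő, and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 3, 1937.

[17] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

## A The Posterior as a Least Squares Problem

"Whp" means with probability tending to one. Constants $c,C$ may depend on all fixed parameters, but not on $m,n,N$. We write $L=\log m$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and $E^\delta$ is the closed $\delta$-neighborhood of $E$.

Let $p_m=\frac1{2m}\sum_j(\delta_{\omega_j}+\delta_{-\omega_j})$. We call its atoms the *samples*. By a union bound, whp they all have modulus at most $m^{1/\nu}$. For a finite real measure $\rho$ with total variation $\|\rho\|_1$, put
$$\hat\rho(z)=\int e^{izx}d\rho(x),\qquad Q(\rho)=\int|\hat\rho|^2p\,d\omega,\qquad Q_m(\rho)=\int|\hat\rho|^2dp_m .$$
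Both $Q^{1/2}$ and $Q_m^{1/2}$ are seminorms bounded by $\|\cdot\|_1$.

Identify $a\in\mathbb R^n$ with $\sum_ia_i\delta_{t_i}$, and let $Z(a)=\sum_i\sigma_i^2a_i^2$. Minimizing a quadratic form gives
$$v(t)=\min_a\,\{Q(\delta_t-a)+Z(a)\},\qquad \tilde v(t)=\min_a\,\{Q_m(\delta_t-a)+Z(a)\}. \tag{3}$$
From now on $t$ is fixed, $a$ denotes the minimizer of the second problem, and $\rho=\delta_t-a$. Then $\tilde\mu(t)=a^T\mathbf y$, and orthogonality of the conditional mean gives
$$\mathcal E(t)=Q(\rho)+Z(a)-v(t). \tag{4}$$
Since $Q_m(\rho)+Z(a)\le1$, we have, using Cauchy–Schwarz for the second bound,
$$|\hat\rho(\pm\omega_j)|\le\sqrt m,\qquad \|a\|_1\le C\sqrt N. \tag{5}$$
For $b\in L^2(E)$, let $b^\sharp=\sum_i(\int_{J_i}b)\,\delta_{t_i}$. Assumption 4.2 implies
$$Z(b^\sharp)\le C\|b\|_2^2/N,\qquad |\widehat{b^\sharp}(\omega)-\hat b(\omega)|\le C\|b\|_2\min(1,|\omega|/n). \tag{6}$$

**Lemma A.1.** *The value $v_E(t)$ is the infimum of $Q(\delta_t-b)$ over measures $b$ on $E$, and also over $b\in C_c^\infty(\operatorname{int}E)$. It is positive exactly when $t\notin E$, and $v_{E^\delta}(t)\to v_E(t)$ as $\delta\downarrow0$. Moreover, $v(t)\to v_E(t)$ and $\tilde v(t)\le v_E(t)+o(1)$.*

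*Proof.* The norm $Q^{1/2}$ is equivalent to that of the Sobolev space $H^{-s/2}$. Let $\mathcal H_E$ be the closed subspace of distributions supported in $E$. It contains all finite measures on $E$, and $C_c^\infty(\operatorname{int}E)$ is dense in it [14, Theorem 3.29]. By (6), finite combinations of point masses are dense too. So $v_E(t)$ is the squared distance from $\delta_t$ to $\mathcal H_E$. Since $\bigcap_\delta\mathcal H_{E^\delta}=\mathcal H_E$, the claims on $v_E$ follow.

For the last claims, note that $v\ge v_E$. Insert $b^\sharp$ in (3) for a fixed smooth $b$, and apply (6) and Hoeffding's inequality. □

In particular, $v_{[-\tau,\tau]}(t)$ is continuous in $\tau>0$.

## B Proofs of the Main Results

### B.1 Useful Propositions

We first construct a potential $u$ that describes how fast $\hat a$ can grow under the constraints (5). We then realize it as the modulus of an entire function.

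**Proposition B.1.** *The functions $q$ and $\Gamma$ are increasing bijections as stated in Section 4.2. For $\tau,\kappa>0$, there are $0<A<B$ and a function $\beta$ on $(0,\infty)$ with*
$$0<\pi\beta\le A^{-s},\qquad \pi\beta(x)=x^{-s}\ \text{ on }[A,B],\qquad \pi\beta(x)\ge x^{-s}\ \text{ on }[B,\infty),$$
*such that $u(z)=\int_0^\infty\log|1-z^2/x^2|\,\beta(x)\,dx$ has the following properties.*

*(i) On the real line, $u(x)=0$ for $|x|\le A$ and $u(x)=\kappa/2$ for $|x|\ge B$.*

*(ii) For all $z\in\mathbb C$, $\ 0\le u(z)-\tau|\operatorname{Im}z|\le\kappa/2$.*

*(iii) For all $z\in\mathbb C$, $\ \big|u(z)-\tau^*|\operatorname{Im}z|\big|\le C_1|z|^2$.*

*Proof.* We start from arbitrary $0<A<B$ and match the parameters at the end.

*Construction.* Let $\varpi$ be the arcsine law on $[A^2,B^2]$, let $\varphi(y)=y^{-s/2}$, and let $S(w)=\sqrt{(w-A^2)(w-B^2)}$, with $S(w)\sim w$ at infinity. Off the cut $[A^2,B^2]$, define
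$$h(w)=S(w)\int\frac{\varphi(y)}{w-y}\,d\varpi(y),\qquad \tau=h(\infty),\qquad\tau^*=h(0).$$
Recall that $S(w)\int(w-y)^{-1}d\varpi=1$. For real $w$ off the cut, $h(w)$ is therefore an average of $\varphi$, and lies in $[B^{-s},A^{-s}]$. Near the cut,
$$h=\varphi+SH,\qquad H(w)=\int\frac{\varphi(y)-\varphi(w)}{w-y}\,d\varpi(y), \tag{7}$$
where $H$ is analytic, and positive on the cut. On the upper side of the cut, $S=i|S|$. Hence $\beta(x)=\pi^{-1}\operatorname{Re}h(x^2+i0)$ has the stated properties.

Define $u(z)=\operatorname{Im}\int_0^zh(\zeta^2)\,d\zeta$ for $\operatorname{Im}z\ge0$, and $u(\bar z)=u(z)$. This function is even. For $x>0$, $u'(x)=\operatorname{Im}h(x^2+i0)$, which is positive on $(A,B)$ and zero elsewhere. So (i) holds with $\kappa=2u(B)$.

Since $h(\zeta^2)=\tau+\mathcal O(|\zeta|^{-2})$, the function $u-\tau\operatorname{Im}z$ is bounded and harmonic in the upper half-plane. The maximum principle gives (ii). Property (iii) follows from Taylor's formula near zero and from (ii) elsewhere.

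Both $u$ and the integral in the statement have Laplacian $2\pi\beta(|x|)\,dx$, carried by the real axis. The integral minus $u$ is thus harmonic and at most $C|z|$, so it is affine. It is even and vanishes at zero, so it is zero.

*Parameters.* Put $\xi=(A^2+B^2)/(2AB)$. Then $\int y^\lambda d\varpi=(AB)^\lambda P_\lambda(\xi)$. Since $P_\lambda=P_{-\lambda-1}$ and $S(0)=-AB$,
$$\tau=(AB)^{-s/2}P_{\nu-1/2}(\xi),\qquad\tau^*=(AB)^{-s/2}P_{\nu+1/2}(\xi). \tag{8}$$
By (7) and $w\varphi'+\frac s2\varphi=0$, the function $S(w)(wh'+\frac s2h)$ is entire. Its behavior at infinity and at zero shows that it equals $\frac s2(\tau w-AB\tau^*)$. Dividing by $S$ and taking imaginary parts on the cut, we get
$$xu''(x)+su'(x)=s\,\frac{AB\tau^*-\tau x^2}{|S(x^2)|},\qquad A<x<B.$$
Integrate over $(A,B)$, using $u'(A)=u'(B)=0$:
$$(s-1)\frac\kappa2=\frac{\pi s}2\sqrt{AB}\,\big(\tau^*P_{-1/2}(\xi)-\tau P_{1/2}(\xi)\big).$$
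Together with (8), this says that $\tau^*=\tau q(\xi)$ and $\kappa=\tau^{2\nu/s}\Gamma(\xi)$.

The recurrences $(\xi^2-1)P_\lambda'=\lambda(\xi P_\lambda-P_{\lambda-1})$ and $(\xi^2-1)P_{\lambda-1}'=\lambda(P_\lambda-\xi P_{\lambda-1})$ give
$$(\xi^2-1)q'=\tfrac s2(2\xi q-1-q^2),\qquad \Gamma'=\pi P_{\nu-1/2}^{1/s}P_{-1/2}\,q'.$$
The ratio $q=\tau^*/\tau$ is an average of $AB/y$. It lies strictly between $A/B$ and $B/A$, the roots of the quadratic, so $q'>0$ and $\Gamma'>0$.

Also $q(1)=1$ and $\Gamma(1)=0$. As $\xi\to\infty$, we have $P_\lambda\asymp\xi^\lambda$ for $\lambda>-1/2$ and $P_{-1/2}\asymp\xi^{-1/2}\log\xi$. Hence $q\asymp\xi$ and $\Gamma\asymp\xi^{1-1/s}\log\xi$. Every pair $(\tau,\kappa)$ is thus attained, by choosing first $\xi$ and then $AB$. □

Write $\Delta(z)=W^{2/3}\log(W+|z|)$. Uniformly in $z$, $\Delta(z)=o(W+|z|^2/W)$.

**Proposition B.2.** *Let $A,B,u$ be as in Proposition B.1. Whp there is an even real entire function $G$ whose zeros are simple, real and $W^{-2}$-separated, and whose zero set $\Lambda$ has the following properties.*

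*(i) Every $\lambda\in\Lambda$ with $|\lambda|\le BW$ is a sample. Every sample of modulus at least $AW$ belongs to $\Lambda$.*

*(ii) For $z\notin\Lambda$ and $\lambda\in\Lambda$,*
$$\log|G(z)|=Wu(z/W)+\log\min(1,\operatorname{dist}(z,\Lambda))+\mathcal O(\Delta(z)),$$
$$\log|G'(\lambda)|=Wu(\lambda/W)+\mathcal O(\Delta(\lambda)).$$

*Proof.* The positive samples have intensity $\iota(x)=2mp(x)=\pi^{-1}W^s(\ell^{-2}+x^2)^{-s/2}$. Keep a sample at $x$ with probability $\min(1,\beta(x/W)/\iota(x))$, independently. All samples beyond $AW$ are kept. On $(0,BW]$, the kept intensity is $\beta(x/W)-\mathcal O(W^{-2})$.

On $(BW,\infty)$, add the points $x$ at which $\int_{BW}^x(\beta(y/W)-\iota(y))\,dy$ is a positive integer. Call the resulting set $\Lambda_+$, and put
$$\Lambda=\Lambda_+\cup(-\Lambda_+),\qquad G(z)=\prod_{\lambda\in\Lambda_+}(1-z^2/\lambda^2).$$
Then (i) holds.

The kept samples have bounded intensity and expected number $\mathcal O(W)$, and the added points are $c$-separated. The expected number of pairs of $\Lambda_+\cup\{0\}$ closer than $W^{-2}$ is thus $\mathcal O(1/W)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied given the number of kept samples, whp
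$$\sup_{x>0}\Big|\#(\Lambda_+\cap(0,x])-\int_0^x\beta(y/W)\,dy\Big|\le W^{2/3}. \tag{9}$$

Replace $\log|1-z^2/x^2|$ by $\log_+|x-z|+\log_+|x+z|-2\log_+x$. Its integral against $\beta(x/W)\,dx$, which was $Wu(z/W)$, changes by $\mathcal O(1)$. By separation and (9), the original sum over $\Lambda_+$ equals the new one plus $\log\min(1,\operatorname{dist}(z,\Lambda))+\mathcal O(W^{2/3}\log W)$.

The new function of $x$ vanishes at infinity and has total variation $\mathcal O(\log(2+|z|))$. Integrating by parts and using (9), its sum and its integral differ by $\mathcal O(\Delta(z))$. This proves the first estimate. Letting $z\to\lambda$ gives the second. □

To absorb the factors $e^{C\Delta}$ at infinity, fix $\varepsilon>0$ and set
$$M(z)=\Big(\frac{\sin(\varepsilon z/d)}{\varepsilon z/d}\Big)^d,\qquad d=\lceil W^{3/4}\rceil.$$
On the real line, $|M|\le1$ and $M\to1$ pointwise. On the imaginary axis, $|M|\ge1$. Also $|M(z)|\le(d/(\varepsilon|z|))^de^{\varepsilon|\operatorname{Im}z|}$. In particular, for large $W$,
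$$|M(x)|\le|x|^{-d/5}\quad\text{for real }|x|\ge W. \tag{10}$$

### B.2 Proof of Theorem 4.3 (Limit of the Posterior Variance)

**Lemma B.3.** *Let $[-\tau,\tau]\subset E$, $0<\tau_1<\tau$ and $0<\kappa_1<\kappa\le\infty$. With $\tau_1^*=\tau^*(\tau_1,\kappa_1)$, we have $\tilde v(t)\le v_{[-\tau_1^*,\tau_1^*]}(t)+o(1)$.*

*Proof.* Take $u$ and $G$ for $(\tau_1,\kappa_1)$. Fix a real smooth $b$ supported in $[-\tau',\tau']$, with $\tau'<\tau_1^*$. Define
$$\Phi(z)=\hat b(z)e^{-(C_1+2)z^2/W},\qquad I(z)=G(z)\sum_{\lambda\in\Lambda}\frac{\Phi(\lambda)}{G'(\lambda)(z-\lambda)}.$$
By Propositions B.1(ii) and B.2(ii), $I$ is entire of exponential type at most $\tau_1$. For real $x$, the residue theorem gives
$$\Phi(x)-I(x)=\frac{G(x)}{2\pi i}\oint\frac{\Phi(\zeta)}{G(\zeta)(\zeta-x)}\,d\zeta,$$
where the contour is the boundary of the strip $|\operatorname{Im}\zeta|\le\delta W$. On this contour, Proposition B.1(iii) yields
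$$\log|\Phi(\zeta)/G(\zeta)|\le-(\tau_1^*-\tau')\delta W+(2C_1+2)\delta^2W-(\operatorname{Re}\zeta)^2/W+o(W).$$
For a small fixed $\delta$, it follows that $|\Phi-I|\le e^{-cW}|G|$ on $\mathbb R$. At a sample, either $G=0$ or the sample lies in $(-AW,AW)$, where $|G|\le e^{o(W)}$. So $\Phi-I\to0$ uniformly over the samples.

Take $\varepsilon=\tau-\tau_1$ in $M$. On $\mathbb R$ we have $|I|\le C+e^{\kappa_1W/2+C\Delta}$. By (10) and the Paley–Wiener theorem, $IM=\hat b_1$ for some $b_1\in L^2[-\tau,\tau]$, real by symmetry, with
$$\|b_1\|_2^2\le e^{\kappa_1W+o(W)}=o(N).$$
By (6), $Z(b_1^\sharp)\to0$, and the discretization error at each sample is at most $Cm^{1/\nu}/\sqrt N\to0$.

The function $\Phi M$ is deterministic and bounded on $\mathbb R$, and tends pointwise to $\hat b$. Hoeffding's inequality gives $Q_m(\delta_t-b_1^\sharp)\to Q(\delta_t-b)$. We conclude by (3) and Lemma A.1. □

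The next lemma shows that no choice of weights does better.

**Lemma B.4.** *Let $E=[-\tau,\tau]$, $0<\kappa<\infty$, $\tau_1>\tau$ and $\tau_1^*=\tau^*(\tau_1,\kappa)$. There is a constant $C_0$ such that whp, for all $z\in\mathbb C$,*
$$\log|\hat a(z)|\le\tau_1^*|\operatorname{Im}z|+C_0|z|^2/W+o(W).$$

*Proof.* Take $u$ and $G$ for $(\tau_1,\kappa)$, and $\varepsilon=\tau_1-\tau$ in $M$. Fix $z\notin\Lambda$, and put $F(\zeta)=\hat a(\zeta)M(\zeta-\operatorname{Re}z)$.

Since $d\gg W^{2/3}$, Propositions B.1(ii) and B.2(ii) show that $F/G\to0$ on expanding circles that stay at distance $W^{-2}/2$ from $\Lambda$. Therefore
$$F(z)=G(z)\sum_{\lambda\in\Lambda}\frac{\hat a(\lambda)M(\lambda-\operatorname{Re}z)}{G'(\lambda)(z-\lambda)}.$$
If $|\lambda|\le BW$, then $\lambda$ is a sample, and $|\hat a(\lambda)|\le1+\sqrt m$ by (5). Otherwise $u(\lambda/W)=\kappa/2$, and $|\hat a(\lambda)|\le C\sqrt N=e^{\kappa W/2+o(W)}$. In both cases,
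$$|\hat a(\lambda)/G'(\lambda)|\le e^{o(W)+C\Delta(\lambda)}.$$
Splitting the sum at $|\lambda|=2(W+|z|)$ and using (10), we get
$$\sum_\lambda e^{C\Delta(\lambda)}|M(\lambda-\operatorname{Re}z)|\le e^{C'\Delta(z)}.$$
Finally, $|G(z)/(z-\lambda)|\le e^{Wu(z/W)+C\Delta(z)}$ and $|\hat a(z)|\le|F(z)|$. Proposition B.1(iii) gives the claim, which extends to $z\in\Lambda$ by continuity. □

**Lemma B.5.** *Suppose that whp $\|\rho\|_1\le e^{C_0W}$ and $\log|\hat\rho(x)|\le C_0x^2/W+o(W)$ on $\mathbb R$. Let $\mathfrak g$ be the Gaussian density with $\hat{\mathfrak g}(x)=e^{-(C_0+2)x^2/W}$. Suppose also that $a*\mathfrak g$ tends to zero in $L^1\cap L^2$ outside a fixed finite union $E'$ of compact intervals. Then $\tilde v(t)\ge v_{E'}(t)-o(1)$.*

*Proof.* Let
$$\rho_0=(\delta_t*\mathfrak g)\mathbf 1_{[t-1,t+1]}-(a*\mathfrak g)\mathbf 1_{E'}.$$
It differs from $\rho*\mathfrak g$ by $o(1)$ in $L^1\cap L^2$. Hence $Q_m(\rho_0)\le Q_m(\rho)+o(1)$, and Lemma C.3 gives $\int_{|\omega|>W^{3/4}}|\hat\rho_0|^2\to0$. By Corollary C.2, $Q(\rho_0)\le\tilde v(t)+o(1)$.

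On the other hand, $Q(\delta_t-\delta_t*\mathfrak g)\to0$, so $Q(\rho_0)\ge v_{E'}(t)-o(1)$ by Lemma A.1. □

**Proof of Theorem 4.3** The claims on $v$ and $v_E$, and the upper bound in (a), are in Lemma A.1.

If $\kappa=0$, then $\|\rho\|_1\le e^{o(W)}$ by (5). Outside $[-\delta,\delta]$, the $L^1$ and $L^2$ norms of $\mathfrak g$ are at most $e^{-cW}$. So Lemma B.5 applies with $E'=E^\delta$. Letting $\delta\downarrow0$ proves (a).

The upper bounds in (b) follow from Lemma B.3, after a translation, by letting $(\tau_1,\kappa_1)\to(\tau,\kappa)$. Part (c) follows from the same lemma, because $\tau_1^*\to\infty$ as $\kappa_1\to\infty$.

For the lower bound in (b), fix $\tau_1>\tau$ and $\tau'>\tau_1^*=\tau^*(\tau_1,\kappa)$. Lemma B.4 and (5) give the first hypothesis of Lemma B.5, after enlarging $C_0$. In the Fourier inversion formula for $(a*\mathfrak g)(x)$, shift the contour to $\operatorname{Im}z=-\delta W\operatorname{sign}x$. Lemma B.4 gives
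$$\log|(a*\mathfrak g)(x)|\le-\delta W(|x|-\tau_1^*)+(2C_0+2)\delta^2W+o(W).$$
For a small fixed $\delta$, this verifies the second hypothesis with $E'=[-\tau',\tau']$. Letting $\tau'\downarrow\tau_1^*$ and $\tau_1\downarrow\tau$ proves (b).

Finally, (3) implies $|\tilde v(t)^{1/2}-\tilde v(t')^{1/2}|^2\le\int\min(4,\omega^2|t-t'|^2)\,dp_m$. This equicontinuity makes the limits uniform on compact sets. □

### B.3 Proof of Theorem 4.4 (Error of the Posterior Mean)

Here $s\ge4$, so whp $\int\langle\omega\rangle^{5/2}dp_m\le C$ by the law of large numbers. Fix a small $\varepsilon>0$. Put $R=\min(m,N)^{(1-\varepsilon)/s}$ if $\alpha>0$, and $R=1$ if $\alpha=0$.

**Lemma B.6.** *Whp $Z(a)\le C/R$. If $\alpha>0$, then also*
$$\int_{|\omega|\le R^{1-\varepsilon}}|\hat\rho|^2p\le Q_m(\rho)+o(1). \tag{11}$$

*Proof.* Since $Z(a)\le1$, we may assume $\alpha>0$. We smooth $a$, move it back into $E$, and compare the result with $a$ in (3).

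*Smoothing.* Let $\psi$ be an even smooth probability density supported in $[-1,1]$. Put
$$\psi_R=R\psi(R\,\cdot),\qquad\chi=\hat\psi_R,\qquad\rho_1=\rho*\psi_R,$$
$$U=Q_m(\rho)-Q_m(\rho_1)=\int(1-\chi^2)|\hat\rho|^2dp_m\in[0,1].$$
By (5) and the rapid decay of $\hat\psi$, we have $\int_{|\omega|>R^{1+\varepsilon}}\omega^{2j}|\hat\rho_1|^2\to0$ for each $j$. Corollary C.2, applied to the derivatives of $\rho_1$, gives
$$Q(\rho_1^{(j)})\le(1+o(1))\,Q_m(\rho_1^{(j)})+o(1).$$
The case $j=0$ proves (11), since $\chi\to1$ uniformly on $|\omega|\le R^{1-\varepsilon}$.

For $j\ge1$, we have $(\omega/R)^{2j}\chi^2\le C(1-\chi^2)$, so $Q_m(\rho_1^{(j)})\le CR^{2j}U$. For $2\le r\le2j$, we have $\langle\omega\rangle^r\le C(1+R^{r-2}\omega^2+R^{r-2j}\omega^{2j})$. Hence
$$\int\langle\omega\rangle^r|\hat\rho_1|^2p\le CR^r(U+R^{-2})\qquad(r\ge2). \tag{12}$$

*Transport.* Choose $V\in C_c^\infty(\mathbb R)$ equal to $1$ near the left endpoints of $E$ and to $-1$ near its right endpoints. For large $R$, the flow of $V$ at time $1/R$ maps $E^{1/R}$ onto $E$. Let $\rho_2$ be the push-forward of $\rho_1$ by this map.

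Along the flow, the density $\varrho$ satisfies $\dot\varrho=-(V\varrho)'$. If $\mathcal K$ denotes convolution with the kernel, the derivative of $Q(\varrho)$ is $\langle\varrho,[V,\partial\mathcal K]\varrho\rangle$. The commutator is a pseudodifferential operator of order $-s$, so this derivative is at most $CQ(\varrho)$. Thus
$$Q(\rho_2)\le(1+C/R)\,Q(\rho_1).$$
The same argument with the weight $\langle\omega\rangle^rp$ shows that $\rho_2$ also satisfies (12).

Apply Lemma C.1, together with (12) for $r=s/2$ and $r=s$. Since $LR^s/m\to0$, we get $|Q_m(\rho_i)-Q(\rho_i)|=o(U+R^{-2})$ for $i=1,2$. Therefore
$$Q_m(\rho_2)\le Q_m(\rho)-U+o(U)+C/R. \tag{13}$$

*Comparison.* Write $\rho_2=\psi_*-b$, where $b$ is the push-forward of $a*\psi_R$ and is supported in $E$. The probability density $\psi_*$ is supported within $C/R$ of $t$, and $\|\psi_*\|_2^2\le CR$.

By (12) with $r=s$, we have $\|b\|_2^2\le CR^s(U+R^{-2})$. Since $R^s=o(N)$, (6) gives $Z(b^\sharp)=o(U+R^{-2})$. By (6) and the moment bound on $p_m$, both $Q_m(\delta_t-\psi_*)^{1/2}$ and $Q_m(b-b^\sharp)^{1/2}$ are at most $C/R$.

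Inserting $b^\sharp$ in (3) and using (13), we find
$$Q_m(\rho)+Z(a)\le Q_m(\rho)-U+o(U)+C/R.$$
This proves $Z(a)\le C/R$. □

For the lower bound, consider the approximate posterior covariance of $f(t)$ and $f(x)$:
$$g(x)=\int\hat\rho(\omega)e^{-i\omega x}dp_m(\omega).$$
Let $g_\Omega$ be the same integral restricted to $|\omega|\le\Omega$.

**Lemma B.7.** *Let $\alpha<1$. Whp there is $\Omega\ge W$, with $\Omega\le2W^{1+\varepsilon}$ if $\alpha>0$ and $\Omega=N^{o(1)}$ if $\alpha=0$, such that*
$$\|g_\Omega'\|_{H^{s/2}(E)}^2\le C\,\frac{(\Omega\log^2N)^{s+2}}{NR}.$$

*Proof.* The normal equations of (3) read $g(t_i)=\sigma_i^2a_i$. By Cauchy–Schwarz, $|g'|\le C$. Hence Lemma B.6 gives
$$\|g\|_{L^2(E)}^2\le C\big(Z(a)/N+n^{-2}\big)\le C/(NR). \tag{14}$$

*Removing high frequencies.* We choose $\Omega$ so that $g_\Omega$ satisfies the same bound. If $\alpha=0$, take $\Omega=m^{1/\nu}$, so that $g_\Omega=g$.

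Let $\alpha>0$. Beyond $W^{1+\varepsilon}$, the samples have intensity at most $W^{-s\varepsilon}$. The expected number of $(r+1)$-tuples there with diameter at most $W^{2\varepsilon}$ is at most $m(CW^{(2-s)\varepsilon})^r$. This tends to zero for a large fixed $r$.

So whp we can choose $\Omega\in[W^{1+\varepsilon},2W^{1+\varepsilon}]$ inside a sample-free interval longer than $W^\varepsilon$. The samples beyond $\pm\Omega$ split into clusters of at most $r$ points, at mutual distance more than $W^\varepsilon$. Write $g-g_\Omega=\sum_cg_c$ accordingly.

The coefficients of $g$ have absolute sum at most one. For any fixed $\theta\in C_c^\infty$, the rapid decay of $\widehat{\theta^2}$ thus gives
$$\|\theta(g-g_\Omega)\|_2^2=\sum_c\|\theta g_c\|_2^2+\mathcal O(N^{-2})\le\|\theta g\|_2^2+\mathcal O(N^{-2}). \tag{15}$$

The Turán–Nazarov inequality [15] states that a sum $F$ of $r$ exponentials with real frequencies satisfies $\sup_J|F|\le(C|J|/|J'|)^{r-1}\sup_{J'}|F|$, for every interval $J$ and measurable $J'\subset J$.

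Let $\theta_0$ be supported in $E$ and equal to one on some interval, and let $\theta_1$ equal one on $E$. Take for $J'$ the part of that interval where $|g_c|^2$ is at most twice its average. This gives $\|\theta_1g_c\|_2\le C\|\theta_0g_c\|_2$. Applying (15) to $\theta_1$ and to $\theta_0$, and then (14), we obtain $\|g_\Omega\|_{L^2(E)}^2\le C/(NR)$.

*Derivatives.* We have $|g_\Omega^{(j)}|\le\Omega^j$ on $\mathbb R$ for all $j$. Cut $E$ into intervals $J$ of length between $1/(2\Omega)$ and $1/\Omega$. On each, replace $g_\Omega$ by a Taylor polynomial $P$ of degree $D=\lceil\log N\rceil$. For fixed $j$ and large $N$, the $j$-th derivative of the remainder is at most $\Omega^j/(D+1-j)!\le\Omega^j/N$.

Markov's inequality in $L^2$ [16] states that $\|P'\|_{L^2(J)}\le CD^2|J|^{-1}\|P\|_{L^2(J)}$. Summing over the intervals gives
$$\|g_\Omega\|_{H^j(E)}^2\le C(\Omega D^2)^{2j}/(NR)$$
for integer $j$. Interpolation between Sobolev spaces extends this to $j=1+s/2$. □

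**Proof of Theorem 4.4** *Upper bound.* If $\alpha=0$, then (4) and (5) give $\mathcal E(t)\le CN$.

Let $\alpha>0$ and $R_1=R^{1-\varepsilon}$. Every interval of length $1/n$ contains $\mathcal O(1)$ training points. For any interval $J$ of length $n$, majorizing $\mathbf 1_J$ by a Gaussian and applying Schur's test therefore gives
$$\int_J|\hat a|^2\le Cn\sum_ia_i^2\le CNZ(a).$$
Summing over such intervals yields $\int_{|\omega|>R_1}|\hat a|^2p\le CR_1^{-s}NZ(a)$. By (4) and Lemma B.6,
$$\mathcal E(t)\le\tilde v(t)-v(t)+o(1)+CNR^{-1}R_1^{-s}.$$
Lemma A.1 gives $\tilde v(t)-v(t)\le o(1)$. Since $\varepsilon$ is arbitrary and $\alpha_*=s/(s+1)$,
$$\mathcal E(t)\le o(1)+N^{1-\min(\alpha,1)/\alpha_*+o(1)}.$$
This proves (a) and the upper bound in (b).

*Lower bound.* Let $e_t(\omega)=e^{i\omega t}$. By (1), $\tilde v(t)=\langle e_t,\mathcal Ae_t\rangle_{L^2(p_m)}$ for an operator $0\preceq\mathcal A\preceq I$ independent of $t$. The moment bound on $p_m$ makes $\tilde v'$ Hölder continuous of order $1/4$, with a bounded constant. The same holds for $v_E'$. Theorem 4.3(a), applied to difference quotients, gives $\tilde v'(t)\to v_E'(t)$.

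Symmetry of the posterior covariance gives $\tilde v'(t)=2g'(t)$. Also $|g'(t)-g_\Omega'(t)|^2\le\int_{|\omega|>W}\omega^2dp_m\to0$. Since $p_m$ and $|\hat\rho|^2$ are even,
$$\int g_\Omega'\,d\rho=-i\int_{|\omega|\le\Omega}\omega\,|\hat\rho(\omega)|^2dp_m=0.$$
Recalling that $\rho=\delta_t-a$, we conclude that
$$\int g_\Omega'\,da=g_\Omega'(t)\to v_E'(t)/2\ne0.$$
The measure $a$ is supported in $E$. By Sobolev duality, the left side is at most $CQ(a)^{1/2}\|g_\Omega'\|_{H^{s/2}(E)}$ in modulus. Lemma B.7 now gives
$$Q(a)\ge c\,NR\,(\Omega\log^2N)^{-s-2}\ge N^{1-\alpha/\alpha_*-C\varepsilon}.$$
By (4), $\mathcal E(t)\ge(Q(a)^{1/2}-1)^2-1$. This proves the lower bound.

*Exceptional points.* The Matérn kernel is real-analytic off the diagonal. So $t\mapsto k(t,\cdot)|_E$ is a real-analytic map from $\mathbb R\setminus E$ into the dual of $\mathcal H_E$, and its squared norm is $1-v_E(t)$. On each component of $\mathbb R\setminus E$, the function $v_E$ is therefore analytic. It is positive and tends to zero at $E$, so it is not constant, and its critical points are isolated. □

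## C Concentration Results

### C.1 Approximation of the Quadratic Form

**Lemma C.1.** *Fix $T>0$, and let $\eta(\omega)=\sqrt{Lp(\omega)/m}+L/m$. Whp, every $\varrho\in L^2[-T,T]$ satisfies*
$$|Q_m(\varrho)-Q(\varrho)|\le C\int|\hat\varrho|^2\eta.$$

*Proof.* The relative Vapnik–Chervonenkis inequality [17, Theorem 5.1] implies that whp, for all intervals $J$,
$$|p_m(J)-p(J)|\le C\big(\sqrt{p(J)L/m}+L/m\big).$$
Integrating by parts on each unit interval, with $F=|\hat\varrho|^2$, we get
$$|Q_m(\varrho)-Q(\varrho)|\le C\int(F+|F'|)\,\eta\le C\int(|\hat\varrho|^2+|\hat\varrho'|^2)\,\eta.$$
Since $\varrho$ is supported in $[-T,T]$, $\hat\varrho'$ is the convolution of $\hat\varrho$ with a fixed Schwartz function. Moreover, $\eta(\omega)\le C\langle\omega-\omega'\rangle^{s/2}\eta(\omega')$. Young's inequality gives $\int|\hat\varrho'|^2\eta\le C\int|\hat\varrho|^2\eta$. □

**Corollary C.2.** *If $\Omega\ge1$ and $L\Omega^s/m\to0$, then whp, uniformly over $\varrho\in L^2[-T,T]$,*
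$$|Q_m(\varrho)-Q(\varrho)|\le o(1)\,Q(\varrho)+C\int_{|\omega|>\Omega}|\hat\varrho|^2.$$

*Proof.* We have $\eta/p\to0$ uniformly on $[-\Omega,\Omega]$, and $\eta\le C$ everywhere. □

### C.2 Control Between the Samples

**Lemma C.3.** *Fix $T,C_0>0$. Let $\varrho$ be a real measure on $[-T,T]$, possibly depending on the samples. Suppose that whp $Q_m(\varrho)\le1$, $\|\varrho\|_1\le e^{C_0W}$, and $\log|\hat\varrho(x)|\le C_0x^2/W+o(W)$ on $\mathbb R$. Then $F(z)=\hat\varrho(z)e^{-(C_0+2)z^2/W}$ satisfies*
$$\int_{|x|>W^{3/4}}|F(x)|^2dx\to0.$$

*Proof.* Let $j=\lceil L^4\rceil$ and $H(z)=z^jF(z)$. Let $H_*=\max_{\mathbb R}|H|$, attained at $x_0\ge0$. We show that whp
$$H_*\le2e^j(jW)^{j/2}. \tag{16}$$
This gives $|F(x)|\le2(e\sqrt{jW}/|x|)^j$, and the lemma follows.

We may assume $H_*>1$. Since $|x|^je^{-x^2/W}\le(jW)^{j/2}=e^{o(W)}$, we have $|H(x)|\le e^{-x^2/W+o(W)}$. Hence $x_0=o(W)$.

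On the strip $|\operatorname{Im}z|\le W$, we have $|H|\le e^{C_2W}$, with $C_2$ depending only on $T$ and $C_0$. The three-lines theorem gives $|H(z)|\le H_*e^{C_2|\operatorname{Im}z|}$ there.

Put $r=\lceil L^2\rceil$, and fix $\delta\in(0,1)$ with $e^{C_2}\delta/(1-\delta)\le1/2$. On $[0,cW]$, for a small fixed $c$, the samples have intensity at least $4/\delta$. Thin them to exactly this intensity. Whp the remaining points are $W^{-2}$-separated, by a first moment bound. Whp every subinterval of length $\delta r$ contains at least $r$ of them, by Chernoff's bound and a union bound over a grid.

Let $P$ be the polynomial of degree less than $r$ that interpolates $H$ at $r$ such points in $[x_0,x_0+\delta r]$. Hermite's remainder formula on the circle $|z-x_0|=r$ gives
$$|H(x_0)-P(x_0)|\le H_*\,e^{C_2r}\Big(\frac{\delta}{1-\delta}\Big)^r\le\frac{H_*}2.$$
At the samples, $|H|\le\sqrt m\,(jW)^{j/2}$. Lagrange's formula then gives
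$$|P(x_0)|\le r(rW^2)^r\sqrt m\,(jW)^{j/2}\le e^j(jW)^{j/2},$$
because $r(rW^2)^r\sqrt m=e^{\mathcal O(L^3)}$. The last two displays prove (16). □
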